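# Limits of Weak Regular Splittings in Nonlinear Multisplitting Asynchronous Iteration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study multisplitting asynchronous iteration for $Ax+\Phi(x)=b$, where $A$ is a nonsingular M-matrix, $\Phi$ is continuous, diagonal and isotone, and the weights sum to at most the identity. A theorem of Su asserts global convergence for all triangular weak regular splittings. We disprove it and give two sharp replacements. First, convergence holds for all weak regular splittings (triangular or not), all $\Phi$ and all admissible schedules if and only if an explicit spectral quantity $\kappa(A)$ is at most $2$. This is so if the Jacobi matrix has spectral radius at most $1/2$, and never if that radius exceeds $2^{-1/4}$. Second, for every $A$, convergence holds if the linear iteration matrices have norm below $1/3$ in a common monotone norm $\|\cdot\|_v$ with $Av\ge0$. For regular splittings the constant is $1/2$. Neither of these two constants can be increased, even for one triangular splitting without delays.

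## 1. WEAK REGULAR SPLITTINGS AND NONLINEAR ASYNCHRONOUS ITERATION

Let $A\in\mathbb R^{n\times n}$ be an M-matrix (always meaning a nonsingular one), and let $\Phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))^T$, where each $\phi_i:\mathbb R\to\mathbb R$ is continuous and nondecreasing. Then $A+\Phi$ is a homeomorphism of $\mathbb R^n$ [10, Section 13.5], so

$$Ax+\Phi(x)=b \tag{1.1}$$

has a unique solution $x^*$. A splitting $A=M-N$ with $M^{-1}\ge0$ is *weak regular* if $M^{-1}N\ge0$, and *regular* if $N\ge0$. Given weak regular splittings $A=M_l-N_l$, $l=1,\dots,L$, put

$$T_l(z)=(M_l+\Phi)^{-1}(N_lz+b). \tag{1.2}$$

Extending the methods of O'Leary and White [9] and of Bru, Elsner, and Neumann [4], Su [11] introduced the *generalized multisplitting asynchronous iteration* (GMAI)

$$x^{k+1}=\Big(I-\sum_{l\in S_k}E_l\Big)x^k+\sum_{l\in S_k}E_l\,T_l^{\mu_{k,l}}(z^{k,l}),\qquad (z^{k,l})_i=(x^{k-d_{k,l,i}})_i . \tag{1.3}$$

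The weights $E_l$ are nonnegative diagonal matrices with nonsingular sum, and the $\mu_{k,l}$ are positive integers. All schedules are assumed *admissible*: each $l$ belongs to infinitely many $S_k\subseteq\{1,\dots,L\}$, $0\le d_{k,l,i}\le k$, and $k-d_{k,l,i}\to\infty$.

For $\Phi=0$ and $\sum E_l\le I$, weak regularity implies convergence. Theorem 7 of [11] asserts the same for every $\Phi$ when the $M_l$ are triangular. Consider, however, $b=0$ and

$$A=\begin{pmatrix}4&-4\\-4&5\end{pmatrix},\qquad M=\begin{pmatrix}4&0\\-4&1\end{pmatrix},\qquad \Phi(x)=\begin{pmatrix}4x_1^3\\0\end{pmatrix}. \tag{1.4}$$

Here $M^{-1}\ge0$ and $M^{-1}N=e_1e_2^T\ge0$. Since $\Phi'(0)=0$, this is also a weak regular splitting of the Jacobian at $x^*=0$. The equation $y=T(z)$ reads

$$y_1+y_1^3=z_2,\qquad y_2=4(y_1-z_2).$$

If $|z_2|\ge2$, then $|y_1|\le|z_2|/2$, and so $|y_2|\ge2|z_2|$. Thus even $x^{k+1}=T(x^k)$ diverges.

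The proof in [11] uses two estimates, one valid when $M_l$ is an M-matrix and the other when $N_l\ge0$. Weak regularity implies neither property. The general convergence theorem of [11] is not affected.

The case in which both properties hold is classical; see [10, 12]. Its standard extension requires that $M_l$ have a positive diagonal and that $\langle M_l\rangle-|N_l|$ be an M-matrix, where $\langle\cdot\rangle$ denotes the comparison matrix. Such *H-splittings* [6] also underlie the multisplitting theory of complementarity problems with H-matrices [1, 8]. We know of no earlier determination of when weak regularity suffices for (1.1). Both of our convergence theorems apply to splittings that are not H-splittings.

Section 2 characterizes the matrices $A$ for which all weak regular splittings may be used. Section 3 allows every $A$ and finds the best possible condition on the norms of the matrices $M_l^{-1}N_l$.

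## 2. THE MATRICES FOR WHICH WEAK REGULARITY SUFFICES

We write $x\gg0$ if all components of $x$ are positive. The letter $D$ always denotes a nonnegative diagonal matrix. For any $y,y'$ there is such a matrix with

$$\Phi(y)-\Phi(y')=D(y-y'). \tag{2.1}$$

For a Z-matrix $X$ (one with nonpositive off-diagonal entries), let $\tau(X)$ be its smallest real eigenvalue. We use the following standard facts [2]. The eigenvalue $\tau(X)$ has a nonnegative eigenvector, depends continuously on $X$, and keeps its sign under positive diagonal scaling. The matrix $X$ is an M-matrix if and only if $\tau(X)>0$, or equivalently $Xv\gg0$ for some $v\gg0$. In that case its principal submatrices and all Z-matrices $X'\ge X$ are M-matrices.

For $\Omega\subseteq\{1,\dots,n\}$, let $X[\Omega]$ be the principal submatrix and $I_\Omega$ the coordinate projection. Define

$$\Delta_\Omega\equiv\operatorname{diag}\big((A[\Omega])^{-1}\big),\qquad 
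\kappa(A)\equiv\max_{\Omega\ne\emptyset}\ \rho\big(\Delta_\Omega^{-1}\,(A^{-1})[\Omega]\big). \tag{2.2}$$

**THEOREM 1.** *Let $A$ be an M-matrix.*

(a) *Suppose $\kappa(A)\le2$. Then for all weak regular splittings and all $\Phi$ and $b$, the maps $M_l+\Phi$ are bijective, and every iteration* (1.3) *with $\sum E_l\le I$ converges to $x^*$ from every $x^0$.*

(b) *Suppose $\kappa(A)>2$. Then there are $L=n$ weak regular splittings, a linear $\Phi$, and an unbounded iteration* (1.3) *with $\sum E_l=I$, $S_k=\{1,\dots,n\}$, $\mu_{k,l}=1$ and $d_{k,l,i}\le2$. Each $M_l$ can be taken to be an M-matrix whose off-diagonal entries vanish outside row $l$.*

The proof rests on two lemmas. Put

$$\mathcal W\equiv\{W\ge0:\ \operatorname{diag}(W)=I,\ WA\text{ is a Z-matrix}\}.$$

This set is convex, contains $I$, and is defined by separate conditions on each row. If $v\gg0$ and $Av\gg0$, then $WAv\gg0$. Hence $WA$ is an M-matrix for every $W\in\mathcal W$. We also put

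$$Z(W,\Omega)\equiv WA(I-I_\Omega)+(2I-W)I_\Omega .$$

**LEMMA 2.** *For each $W\in\mathcal W$ the following are equivalent:*

(i) *$\tau(Z(W,\Omega))\ge0$ for every $\Omega$;*

(ii) *$WA+(2I-W)D$ is an M-matrix for every $D$.*

*They hold for all $W\in\mathcal W$ if and only if $\kappa(A)\le2$.*

*Proof.* We use a column expansion familiar from the theory of nonlinear networks [13]:

$$\det\big(WA+(2I-W)D\big)=\sum_\Omega\det Z(W,\Omega)\prod_{i\in\Omega}D_{ii}.$$

Under (i) every term is nonnegative, and the term for $\Omega=\emptyset$ is positive. So $\tau(WA+(2I-W)D)$ never vanishes. It is positive at $D=0$, and (ii) follows by continuity. Conversely, (ii) implies (i), because

$$\big(WA+d(2I-W)I_\Omega\big)(I+dI_\Omega)^{-1}\to Z(W,\Omega)\qquad(d\to\infty).$$

Suppose now that (i) fails for some $W$ and $\Omega$, and write $\Delta=\Delta_\Omega$. Splitting a nonnegative eigenvector into its part $p$ on $\Omega$ and its part $w$ off $\Omega$, we get

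$$WAw+(2I-W)p=-\delta(p+w),\qquad\delta>0 .$$

Let $g=A^{-1}p$ and $\nu=g-w$. Then

$$WA\nu=2p+\delta(p+w)\ge0, \tag{2.3}$$

so $\nu\ge0$. In particular $p\ne0$, since otherwise $w=0$ as well.

Fix $i\in\Omega$, and let $\eta$ be the vector $(A[\Omega])^{-1}e_i/\Delta_{ii}$, extended by zero. Then $\eta_i=1$ and $A\eta\le e_i/\Delta_{ii}$, with equality on $\Omega$. The vector $f=g-g_i\eta$ is nonnegative outside $\Omega'=\Omega\setminus\{i\}$, and $Af\ge0$ on $\Omega'$. Since $A[\Omega']$ is an M-matrix, $f\ge0$.

It follows that $\nu-g_i\eta\ge0$, as this vector equals $f$ on $\Omega$ and $\nu$ elsewhere. Its $i$th component is zero and $WA$ is a Z-matrix, so (2.3) gives

$$(2+\delta)p_i=(WA\nu)_i\le g_i(WA\eta)_i\le g_i/\Delta_{ii}.$$

Thus $\Delta^{-1}(A^{-1})[\Omega]\,p\ge(2+\delta)p$ on $\Omega$, and $\kappa(A)>2$.

Finally, suppose $\kappa(A)>2$. Choose $\Omega$, $\lambda>2$ and a nonzero $p\ge0$, supported in $\Omega$, such that $A^{-1}p=\lambda\Delta p$ on $\Omega$. Define $W$ by

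$$W_{ij}=\frac{\big((A[\Omega\cup\{i\}])^{-1}\big)_{ij}}{\big((A[\Omega\cup\{i\}])^{-1}\big)_{ii}}\quad(j\in\Omega\cup\{i\}),\qquad W_{ij}=0\quad\text{otherwise}. \tag{2.4}$$

For $j\in\Omega$, column $j$ of $WA$ is $e_j/\Delta_{jj}$. For $j\notin\Omega\cup\{i\}$ we have $(WA)_{ij}\le0$. Hence $W\in\mathcal W$ and $WA\Delta p=p$.

Let $u=A^{-1}p-2\Delta p$, and let $D$ equal $(\lambda-2)^{-1}\Delta^{-1}$ on $\Omega$ and zero elsewhere. Then $Du=p$, so $u\ne0$, and

$$\big(WA+(2I-W)D\big)u=(Wp-2p)+(2p-Wp)=0 .$$

Therefore (ii) fails for this $W$. ∎

**LEMMA 3.** *Suppose $\kappa(A)\le2$ and $\Phi(0)=0$. Let $W_1,\dots,W_L\in\mathcal W$, and let $\mathcal F$ consist of the matrices each of whose rows is the corresponding row of one of $I,W_1,\dots,W_L$. For a vector $c\ge0$, let $\mathcal K(c)$ be the set of pairs $w^+,w^-\ge0$ that satisfy both inequalities*

$$W^\pm Aw^\pm+p^\pm\le(W^\pm-I)p^\mp+c,\qquad p^\pm\equiv\pm\Phi(\pm w^\pm), \tag{2.5}$$

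*for some $W^+,W^-\in\mathcal F$. Then $\mathcal K(c)$ is bounded, and $\mathcal K(0)=\{(0,0)\}$.*

*Proof.* Put $p=p^++p^-$ and $\nu^\pm=A^{-1}(p^\mp+c)-w^\pm$. From (2.5) and $W^\pm c\ge c$ we obtain $W^\pm A\nu^\pm\ge p$.

Let $\nu$ be the componentwise minimum of $\nu^+$ and $\nu^-$. Form $W\in\mathcal F$ by taking row $i$ from $W^+$ if $\nu_i=\nu_i^+$, and from $W^-$ otherwise. Since $W^\pm A$ are Z-matrices, $WA\nu\ge p$. The vector $u=A^{-1}(p+2c)-2\nu$ therefore satisfies

$$u\ge w^++w^-,\qquad WAu+(2I-W)p\le2Wc,\qquad 0\le p\le\Phi(u)-\Phi(-u). \tag{2.6}$$

The last relation shows that $p=Du$ for some $D$. If $c=0$, Lemma 2(ii) gives $u\le0$, so $w^\pm=0$.

If $\mathcal K(c)$ is unbounded, there is a sequence of solutions of (2.6), with $W$ fixed, such that $u_i\to\infty$ for $i$ in a nonempty set $U$ and $u_i$ stays bounded for $i\notin U$. Then $p_i$ also stays bounded for $i\notin U$. With $X=(WA)[U]$ and $Y=(2I-W)[U]$, we get

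$$Xu_U+Yp_U\le c'$$

for a constant vector $c'$. Eventually $u'=u_U-X^{-1}c'\gg0$. Writing $p_U=Du'$, we find $(X+YD)u'\le0$. This is impossible, since $X+YD$ is an M-matrix by Lemma 2(ii). ∎

*Proof of Theorem 1.* For (a), a translation lets us assume $x^*=0$, $b=0$ and $\Phi(0)=0$.

*Step 1. The iteration is well defined.* The Z-matrix $M_l^{-1}A=I-M_l^{-1}N_l$ maps any $v\gg0$ with $Av\gg0$ to a positive vector. So its diagonal is positive, and hence so is that of $M_l^{-1}$. Choose a positive diagonal $\Theta_l$ such that $W_l=\Theta_lM_l^{-1}$ has unit diagonal. Then $W_l\in\mathcal W$ and $W_lA\le\Theta_l$, and $y=T_l(z)$ means

$$\Theta_ly+W_l\Phi(y)=(\Theta_l-W_lA)z. \tag{2.7}$$

Denote the left side by $\Psi(y)$. By Lemma 2,

$$\langle\Theta_l+W_lD\rangle=\Theta_l+(2I-W_l)D\ \ge\ W_lA+(2I-W_l)D$$

is an M-matrix. Thus $\Theta_l+W_lD$ is nonsingular, and $\Psi$ is injective by (2.1).

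If $|\Psi(y)|\le c$, the positive and negative parts $w^\pm$ of $y$ satisfy (2.5) with $W^\pm=W_l$. In a row with $w_i^\pm>0$ this follows from $W_lA\le\Theta_l$, and in any other row the left side of (2.5) is nonpositive. By Lemma 3, preimages of bounded sets under $\Psi$ are bounded. So the range of $\Psi$ is closed. It is also open, by invariance of domain. Hence $\Psi$, and with it $M_l+\Phi$, is bijective.

*Step 2. The iterates are bounded.* Call each vector $T_l^{\,j}(z^{k,l})$, with $l\in S_k$ and $1\le j\le\mu_{k,l}$, an *output* of step $k$. If $z$ and $y=T_l(z)$ lie in a box $[-w^-,w^+]$, then (2.7) gives

$$\Theta_ly+\Phi(y)\le(\Theta_l-W_lA)w^++(W_l-I)p^- . \tag{2.8}$$

Take the smallest box containing $0$, $x^0$ and all outputs of steps $0,\dots,k$. Since $\sum E_l\le I$, it contains $x^0,\dots,x^{k+1}$ and the arguments of all these outputs. Put

$$c=\operatorname{diag}(A)|x^0|+\Phi(|x^0|)-\Phi(-|x^0|).$$

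If $w_i^+=y_i$ for an output $y$ of $T_l$, then (2.8) yields row $i$ of the first inequality (2.5), with the row of $W_l$. Otherwise $w_i^+\le|x_i^0|$, and that inequality holds with the row of $I$. The second inequality follows by symmetry. So all these boxes belong to the bounded set $\mathcal K(c)$.

*Step 3. The iterates converge.* List the outputs $y$ in order of their steps, and now put

$$w_i^\pm=\max\{0,\ \limsup(\pm y_i)\}.$$

Fix $\varepsilon>0$. For large $k$, step $k$ multiplies the distance from $x_i^k$ to $[-w_i^--\varepsilon,\,w_i^++\varepsilon]$ by at most $1-\sum_{l\in S_k}(E_l)_{ii}$. This factor is infinitely often below a fixed number less than $1$. Hence the distance from $x^k$ to $[-w^-,w^+]$ tends to zero. By admissibility, the same holds for the arguments of all outputs.

If $w_i^+>0$, choose a subsequence of outputs of one $T_l$ along which $y_i\to w_i^+$ and both $y$ and its argument converge. The limits satisfy (2.7), and hence (2.8). This gives row $i$ of the first inequality (2.5) with $c=0$. If $w_i^+=0$, that row holds trivially. The same argument applies to $w^-$. Lemma 3 now gives $w^\pm=0$, which proves (a).

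*Step 4. Proof of* (b). By Lemma 2, $\tau(Z(W,\Omega))<0$ for some $W\in\mathcal W$ and some $\Omega$. Replacing $W$ by $(1-\varepsilon)W+\varepsilon I$, we may assume that $W$ is nonsingular. Let $D=dI_\Omega$ and $Y=W(A+D)$. Then $Y$ is nonsingular with positive diagonal, and

$$\langle Y\rangle(I+D)^{-1}\to Z(W,\Omega)\qquad(d\to\infty).$$

Fix $d$ so that $\tau(\langle Y\rangle)<0$. Take $\Phi(x)=Dx$, $b=0$, and

$$E_l=e_le_l^T,\qquad W_l=I+E_l(W-I),\qquad M_l=h^{-1}(2I-W_l). \tag{2.9}$$

Since $(W_l-I)^2=0$, we have $M_l^{-1}=hW_l\ge0$. For small $h>0$ also $M_l^{-1}N_l=I-hW_lA\ge0$, so the splittings are of the stated kind.

With $S_k=\{1,\dots,n\}$ and $\mu_{k,l}=1$, (1.3) becomes $x_l^{k+1}=(Gz^{k,l})_l$, where

$$G=\sum_lE_l(I+hW_lD)^{-1}(I-hW_lA)=I-hY+O(h^2).$$

Consequently $|G|=I-h\langle Y\rangle+O(h^2)$. For small $h$, therefore, $G-I$ is nonsingular and $r=\rho(|G|)>1$.

We finish with the argument of Chazan and Miranker [5]; see also [3]. Let $|G|u=ru$ with $u\ge0$, $u\ne0$. Put $x^0=(G-I)^{-1}u$, so that $x^1=x^0+u$. Among the vectors $z$ whose components are taken from $x^{2m}$ or $x^{2m+1}$, let processor $l$ use one minimizing $(Gz)_l$ to form $x^{2m+2}$, and one maximizing it to form $x^{2m+3}$. The delays are at most $2$, and by induction $x^{2m+1}-x^{2m}=r^mu$. ∎

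Let $J=I-\operatorname{diag}(A)^{-1}A$ be the Jacobi matrix.

**COROLLARY 4.**

(a) *If $\rho(J)\le1/2$, then $\kappa(A)\le2$.*

(b) *If $\rho(J)>2^{-1/4}$, then $\kappa(A)>2$.*

(c) *For every $\sigma\in(1/2,1)$ there is an M-matrix with $\rho(J)=\sigma$ for which the divergence in Theorem* 1(b) *occurs with all $M_l$ lower triangular.*

*Proof.* Positive row scaling changes neither $J$ nor $\kappa$, so let $A=I-J$.

(a) Since $\Delta_\Omega\ge I$, we have $\kappa(A)\le\rho(A^{-1})=1/(1-\rho(J))$.

(b) Put $X_\Omega=I_\Omega J(I-I_\Omega)$. In $J+X_\Omega$, a given off-diagonal entry of $J$ is doubled for exactly a quarter of the $2^n$ sets $\Omega$. The entrywise geometric mean of these matrices is thus $2^{1/4}J$. By Kingman's theorem [7], the spectral radius of an entrywise geometric mean of nonnegative matrices is at most the geometric mean of their spectral radii. So for some $X=X_\Omega$ there are $\lambda>1$ and a nonzero $u\ge0$ with $(J+X)u=\lambda u$.

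Let $z=Ju/\lambda=(I-X/\lambda)u\ge0$. As $X^2=0$, we have $u=(I+X/\lambda)z$. Hence $z\ne0$ and $J(I+X)z\ge Ju=\lambda z$. Now $W=I+JI_\Omega$ lies in $\mathcal W$, because

$$WA=I-J(I-I_\Omega)-JI_\Omega J.$$

Moreover $Z(W,\Omega)=I-J(I+X)$. So $\tau(Z(W,\Omega))\le1-\lambda<0$, and Lemma 2 applies.

(c) Let $Je_j=\sigma e_{j+1}$, with indices modulo $n$, and let $\Omega=\{1,\dots,n-1\}$. Then $\Delta_\Omega=I$ and

$$(A^{-1})_{ij}=\sigma^{(i-j)\bmod n}/(1-\sigma^n).$$

Put $s=\sigma^{n/(n-1)}$. Multiplying entry $(i,j)$ by $(s/\sigma)^{i-j}$ is a diagonal similarity that turns $(A^{-1})[\Omega]$ into a circulant with row sums $1/(1-s)$. This exceeds $2$ for large $n$. Since $A[\Omega]$ is lower triangular, so are $W$ in (2.4) and the $M_l$ in (2.9). ∎

**REMARK 1.** Let $A$ have a red-black ordering, and let $\Omega$ be the first color. The spectral radius in (2.2) is then $1/(1-\rho(J)^2)$, and (2.4) is lower triangular. So lower triangular counterexamples exist whenever $\rho(J)>2^{-1/2}$. This includes the five-point Dirichlet Laplacian, in red-black order, on every $m\times m$ interior grid with $m\ge4$.

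**REMARK 2.** For $n=2$, formula (2.2) gives $\kappa(A)\le2$ exactly when $\rho(J)\le2^{-1/2}$. The best constant in Corollary 4(b) therefore lies in $[2^{-1/2},2^{-1/4}]$. We have not determined it.

## 3. SHARP CONDITIONS ON THE SPLITTINGS

When $\kappa(A)>2$, the splittings must be restricted. Fix $v\gg0$ with $Av\ge0$, and use the monotone norm $\|x\|=\|x\|_v=\max_i|x_i|/v_i$. For a weak regular splitting with $\|M^{-1}N\|\le\beta$, where $0<\beta<1$, define $q$ as follows.

| Case | Further hypothesis | $q$ | $q<1$ exactly when |
|---|---|---|---|
| I | none | $2\beta/(1-\beta)$ | $\beta<1/3$ |
| II | $N\ge0$ | $\beta/(1-\beta)$ | $\beta<1/2$ |
| III | $M$ is an M-matrix | $\max\{2\beta,\ \beta/(1-\beta)\}$ | $\beta<1/2$ |

We show that $q$ is the worst-case Lipschitz constant of the map (1.2). When both further hypotheses hold, the classical constant is $\beta$.

### 3.1. Convergence

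**THEOREM 5.** *In each case $M+\Phi$ is bijective, and $T(z)=(M+\Phi)^{-1}(Nz+b)$ satisfies*

$$\|T(z)-T(z')\|\le q\,\|z-z'\|. \tag{3.1}$$

*If all $L$ splittings satisfy these hypotheses with a common $v$ and a common $q<1$, and the diagonal entries of $\sum E_l$ are less than $2/(1+q)$, then* (1.3) *converges to $x^*$ from every $x^0$.*

*Proof.* Put $B=M^{-1}N$. For every $D$, the matrix

$$P=(A+D)^{-1}D=I-(A+D)^{-1}A$$

is nonnegative and satisfies $Pv\le v$. Hence $\|P\|\le1$.

The substitution $y=(I-B)\xi$ turns $My+\Phi(y)=c$ into

$$\xi=R(B\xi),\qquad R(u)\equiv u+(A+\Phi)^{-1}(c-Au).$$

By (2.1), $R(u)-R(u')=P(u-u')$ for some $D$. So $\xi\mapsto R(B\xi)$ is a contraction, and $M+\Phi$ is bijective.

Now let $x=z-z'$ and $y=T(z)-T(z')$. For some $D$ we have $(M+D)y=Nx$, that is,

$$(A+D)y=N(x-y). \tag{3.2}$$

*Case I.* Put $u=A^{-1}N(x-y)$. Then $y=(I-P)u$ by (3.2). Also $Mu=N(x-y+u)$, so $u=B(x+Pu)$. Therefore

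$$\|u\|\le\frac{\beta}{1-\beta}\|x\|,\qquad\|y\|\le2\|u\| .$$

*Case II.* Put $w=x-y$ and $K=(A+D)^{-1}N\ge0$, so that $y=Kw$. From $N(I-B)=AB$ we get $K(I-B)=(I-P)B$. By the contraction principle there are vectors $a^\pm\ge0$ with

$$a^\pm=B(a^\pm\pm w)_+ ,$$

where the subscript denotes the positive part. Writing $\xi^\pm=(a^\pm\pm w)_+$, we have $\pm w\le\xi^\pm-a^\pm=(I-B)\xi^\pm$. Thus

$$\pm y\le K(I-B)\xi^\pm=(I-P)a^\pm\le a^\pm .$$

With $a=a^++a^-$, it follows that $|y|\le a$ and, componentwise,

$$\xi^++\xi^-=\max\{0,\ a^++x-y,\ a^--x+y,\ a\}\le a+|x| .$$

Multiplying by $B$ gives $a\le B(a+|x|)$. Hence

$$|y|\le(I-B)^{-1}B|x|=A^{-1}N|x|, \tag{3.3}$$

which implies (3.1).

*Case III.* Here $y=(I-Q)Bx$ with $Q=(M+D)^{-1}D\ge0$. The vector $r=v-Bv$ satisfies $Mr=Av\ge0$, so $Qr\le r$. Also $Bv\le\frac{\beta}{1-\beta}r$. Therefore

$$|y|\le\Big(Bv+\frac{\beta}{1-\beta}(v-Bv)\Big)\|x\| .$$

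Component $i$ of the bracket, divided by $v_i$, is an affine function of $(Bv)_i/v_i\in[0,\beta]$. Its values at the endpoints are $\beta/(1-\beta)$ and $2\beta$. This proves (3.1).

For the last assertion we apply [11, Theorem 1]. It states that an admissible GMAI converges if each local operator multiplies the distance to $x^*$ in $\|\cdot\|_v$ by at most $q<1$ and the diagonal entries of $\sum E_l$ are less than $2/(1+q)$. All powers of the $T_l$ have the required property. ∎

### 3.2. Extremal Examples

**THEOREM 6.** *Fix one of the three cases, $\beta\in(0,1)$ and $\delta>0$. There exist an M-matrix $A$, a vector $v\gg0$ with $Av\gg0$, a splitting of that case with $M$ lower triangular and $\|M^{-1}N\|_v\le\beta$, and a matrix $D$, such that $(M+D)^{-1}N$ has an eigenvalue within $\delta$ of $-q$.*

*Consequently the constant $q$ in* (3.1) *cannot be reduced. For every $\omega>2/(1+q)$, the iteration with $L=1$, $E_1=\omega I$, $\mu_{k,1}=1$, $\Phi(x)=Dx$ and no delays diverges for some such example. This includes $\omega=1$ when $\beta>1/3$ in Case I, and when $\beta>1/2$ in Cases II and III.*

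*Proof.* The consequences follow from the first assertion, since $1-\omega-\omega q<-1$.

We use $2\times2$ block matrices and $D=\operatorname{diag}(dI,0)$. As $d\to\infty$,

$$(M+D)^{-1}\to\operatorname{diag}(0,M_{22}^{-1}).$$

So it suffices to give $M_{22}^{-1}N_{22}$ an eigenvalue arbitrarily close to $-q$.

*Case III.* Let $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, $\gamma\in\{0,\beta\}$ and $0<t<(1-\gamma)/(1-\beta)$. Take

$$A=\begin{pmatrix}I&-\beta I\\-tI&(1+t\beta)I-\gamma X\end{pmatrix},\qquad M=\begin{pmatrix}I&0\\-tI&I\end{pmatrix},\qquad M^{-1}N=\begin{pmatrix}0&\beta I\\0&\gamma X\end{pmatrix}.$$

The hypotheses hold with $v=\mathbf 1$, the vector of ones. The matrix $M_{22}^{-1}N_{22}=\gamma X-t\beta I$ has the eigenvalue $-\gamma-t\beta$. As $t$ tends to its upper bound, this tends to $-\beta/(1-\beta)$ for $\gamma=0$ and to $-2\beta$ for $\gamma=\beta$.

*Cases I and II.* Let $\alpha=1$ in Case I and $\alpha=\beta$ in Case II, so that

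$$q=\frac{\beta(1+\alpha)}{1-\alpha\beta}.$$

Let $m\ge2$, $0<\sigma<1$ and

$$0<\varepsilon<\beta(1-\sigma)/2. \tag{3.4}$$

Let $\Sigma$ be the $m\times m$ matrix with $\sigma$ on the first subdiagonal and zeros elsewhere. Put

$$C=\beta\Sigma(I-\alpha\Sigma)(I-\beta\Sigma)^{-1},\qquad F=\varepsilon e_1e_m^T,$$

$$A=\begin{pmatrix}I&-\alpha\Sigma\\-I&I-F\end{pmatrix},\qquad M=\begin{pmatrix}I&-\alpha\Sigma\\-I&I+C\end{pmatrix},\qquad N=\begin{pmatrix}0&0\\0&C+F\end{pmatrix}. \tag{3.5}$$

When the unknowns are listed in the order $1,m+1,2,m+2,\dots$, the matrix $M$ is unit lower triangular. The entries of

$$H\equiv(I+C-\alpha\Sigma)^{-1}=I+(\alpha-\beta)\Sigma(I-\alpha\Sigma)^{-1}$$

lie in $[0,1]$, and $HC=\beta\Sigma$. With $V=\beta\Sigma+HF$, multiplication verifies that

$$M^{-1}=\begin{pmatrix}I+\alpha\Sigma H&\alpha\Sigma H\\H&H\end{pmatrix}\ge0,\qquad M^{-1}N=\begin{pmatrix}0&\alpha\Sigma V\\0&V\end{pmatrix}\ge0 .$$

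In Case II we have $C=\beta\Sigma$, so $N\ge0$.

Let $v$ have the blocks $\frac{1+\sigma}2\mathbf 1$ and $\mathbf 1$. By (3.4), $Av\gg0$, so $A$ is an M-matrix. Also $V\mathbf 1\le(\beta\sigma+\varepsilon)\mathbf 1\le\beta\mathbf 1$, which gives $\|M^{-1}N\|_v\le\beta$.

Fix any $\lambda\in(0,q)$. We choose $\sigma$, $m$ and $\varepsilon$ so that $-\lambda$ is an eigenvalue of $(I+C)^{-1}(C+F)$. The solution of

$$\big(\lambda(I+C)+C\big)x=e_1 \tag{3.6}$$

is $x_j=\sigma^{j-1}c_{j-1}$, where

$$\sum_{k\ge0}c_kt^k=\frac{1-\beta t}{f(t)},\qquad f(t)=\lambda+\beta t-\alpha\beta(1+\lambda)t^2 .$$

We have $f(0)>0$ and

$$f(-1)=(1-\alpha\beta)(\lambda-q)<0,\qquad f(1)=\lambda(1-\alpha\beta)+\beta(1-\alpha)>0 .$$

So the roots of $f$ satisfy $-1<t_1<0$ and $t_2>1$. Since $1-\beta t_1\ne0$, partial fractions give

$$c_k=a_1t_1^{-k}+a_2t_2^{-k},\qquad a_1\ne0 .$$

Fix $\sigma\in(|t_1|,1)$. Then $\sigma^kc_k$ is unbounded below, so we can choose $m$ such that $\varepsilon=-1/x_m$ satisfies (3.4). Now $Fx=-e_1$, and (3.6) becomes $(C+F)x=-\lambda(I+C)x$. ∎

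Theorems 5 and 6 locate the three thresholds. They make no claim about unit weights when $\beta$ equals a threshold.

**REMARK 3.** Under-relaxation does not raise the thresholds. Suppose $G=(M+D)^{-1}N$ has $\rho(G)>1$, let all processors use this splitting, and let $E=\sum E_l\le I$. If they all work from the same iterate for $j$ consecutive steps, the error is multiplied by

$$(I-E)^j+\big(I-(I-E)^j\big)G.$$

This tends to $G$ as $j\to\infty$. Repeating the pattern with a large fixed $j$ gives divergence with bounded delays.

**REMARK 4.** For a single regular splitting, the condition on the norm can be replaced by $\rho(M^{-1}N)<1/2$. Indeed, then $\rho(A^{-1}N)<1$, and (3.3) makes $T$ a contraction in some monotone norm. In Cases I and III no bound on the spectral radius suffices, since $\rho(M^{-1}N)=0$ in (1.4).

**REMARK 5.** Neither convergence theorem is contained in the H-splitting theory. For Theorem 1(a), take $0<\sigma\le1/2$ and

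$$A=\begin{pmatrix}1&-\sigma\\-\sigma&1\end{pmatrix},\qquad M=\frac1h\begin{pmatrix}1&0\\-\sigma&1\end{pmatrix},\qquad 0<h\le1 .$$

This splitting is weak regular, but $\det(\langle M\rangle-|N|)=1-\sigma^2(2/h-1)$ is negative for small $h$.

For Theorem 5, take (3.5) with $\alpha=1$, an arbitrarily small $\beta$, $\sigma>1/(1+2\beta)$, and a fixed $\varepsilon$ satisfying (3.4). The Schur complement of the first block in $\langle M\rangle-|N|$ is $I-(\Sigma+2|C|+F)$. The graph of the matrix in parentheses has a cycle of weight $\varepsilon[\sigma(1+2\beta)]^{m-1}$. For large $m$ this exceeds $1$, so $\langle M\rangle-|N|$ is not an M-matrix.

## REFERENCES

1. Z.-Z. Bai, On the convergence of the multisplitting methods for the linear complementarity problem, *SIAM J. Matrix Anal. Appl.* 21:67–78 (1999).
2. A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic, 1979.
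3. D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.
4. R. Bru, L. Elsner, and M. Neumann, Models of parallel chaotic iteration methods, *Linear Algebra Appl.* 103:175–192 (1988).
5. D. Chazan and W. Miranker, Chaotic relaxation, *Linear Algebra Appl.* 2:199–222 (1969).
6. A. Frommer and D. B. Szyld, H-splittings and two-stage iterative methods, *Numer. Math.* 63:345–356 (1992).
7. J. F. C. Kingman, A convexity property of positive matrices, *Quart. J. Math. Oxford* 12:283–284 (1961).
8. C. Liu and C. Li, Nonstationary relaxed multisplitting methods for solving linear complementarity problems with H-matrices, arXiv:1803.02541 (2018).
9. D. P. O'Leary and R. E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* 6:630–640 (1985).
10. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic, 1970.
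11. Y. Su, Generalized multisplitting asynchronous iteration, *Linear Algebra Appl.* 235:77–92 (1996).
12. R. E. White, Parallel algorithms for nonlinear problems, *SIAM J. Algebraic Discrete Methods* 7:137–149 (1986).
13. A. N. Willson, Jr., New theorems on the equations of nonlinear DC transistor networks, *Bell System Tech. J.* 49:1713–1738 (1970).
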